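# Regularised Wald tests and the average-power envelope in large Gaussian asset pricing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much power is available for testing that $N$ pricing errors are zero when the error covariance matrix is unknown. The errors are normal and independent over $T$ periods, and power is averaged over dense local alternatives in the sense of Wald. We show that, as $N,T\to\infty$ at any relative rate, every test is matched by a Wald test with an estimated weight matrix that uses $o(T)$ more observations and controls size in finite samples. The comparison is uniform over all positive definite covariance matrices at which the original test controls size. Hence, for any class of covariance matrices and up to the same change in sample size, the power envelope is an explicit function of the accuracy with which the inverse can be estimated. We then turn to sparse correlation matrices. With a bounded number of non-zero correlations per row and $\ln N=o(T)$, multiple testing recovers the power of the infeasible Wald test, provided that either the eigenvalues are bounded away from zero, or the non-zero correlations are and a mild determinant condition holds. With at most one non-zero correlation per row we obtain the whole envelope: the mean shift of the infeasible test is multiplied by $(2-N^{-2/T})^{-1/2}$.

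**JEL Classifications:** C12, C13, C58

**Keywords:** Power envelope, Wald test, Large covariance matrices, Multiple testing, Asset pricing models

## 1 Introduction

Tests that a long vector of means is zero are needed in many areas of multivariate analysis. In finance the means are the intercepts of a factor pricing model, and the classical test of Gibbons, Ross and Shanken (1989) weights their estimates by the inverse of the sample covariance matrix. This inverse does not exist when the number of securities, $N$, exceeds the number of periods, $T$. Two broad remedies have been developed.

The first is to ignore the correlations when weighting. Examples are Bai and Saranadasa (1996), Srivastava and Du (2008), Chen and Qin (2010) and, in asset pricing, Pesaran and Yamagata (2024, PY). The second is to regularise the covariance matrix before inverting it. Fan, Liao and Yao (2015) justify a thresholded Wald statistic under conditions that include bounded eigenvalues, a separation between small and large covariances, and $N=o(T^2)$. Chen, Li and Zhong (2019) exploit a known ordering of the variables. Li, Aue, Paul, Peng and Wang (2020) maximise local power within a family of ridge statistics, and a recent preprint (arXiv:2612.45183) asks when covariance adjustment costs power. A separate literature addresses sparse pricing errors, which we do not consider; see Feng, Lan, Liu and Ma (2022) and Zhao, Ma and Feng (2026).

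Bailey, Pesaran and Smith (2014, BPS) compare the two remedies. They propose a multiple testing (MT) estimator of a sparse correlation matrix and insert a shrinkage version of it, along with its main competitors, in the Wald statistic. All the resulting tests over-reject severely when $N\gg T$, and BPS fall back on the PY test. This raises two questions. Can the correlations be exploited when $N\gg T$? If they can, is estimating the inverse the right way to do so, or could a different kind of statistic do better? The second question has content because a test needs only one number, the Mahalanobis length of the estimated intercepts, and a functional can often be estimated when the underlying parameter cannot.

In this paper we show that no such short cut exists for normal errors and Wald's average power. Every test can be converted into an estimator of the inverse covariance matrix whose Wald test is asymptotically at least as powerful, at the cost of a negligible fraction of additional observations. Neither the covariance matrix nor $N/T$ is restricted. Up to this change in sample size, the maximin power over any class of covariance matrices is
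$$\Phi(\delta\mathcal E-z_p).$$
Here $\Phi(\delta-z_p)$ is the power with known covariance matrix, and $\mathcal E\in[0,1]$ is the best worst-case efficiency with which the inverse can be estimated. To our knowledge, earlier work optimises within a family of statistics, obtains rates, or treats particular classes. The formula compares all tests, and it covers classes in which the covariance matrix can be learned only in part.

We then evaluate the envelope under sparsity. For well-conditioned, absolutely summable correlation matrices, the MT estimator gives $\mathcal E\to1$ whenever $\ln N=o(T)$. Under the exact sparsity assumption of BPS, full efficiency remains attainable with eigenvalues as small as $e^{-o(T)}$. When $T$ is a small enough multiple of $\ln N$, we identify sparse matrices at which no test that is invariant to the ordering of the securities improves on diagonal weighting. For securities that are correlated in pairs, we obtain the whole transition between these extremes.

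The main construction differentiates the rejection rule of a test twice. Average Hessians are familiar from Li (1992). What we need is that the average Hessian of any bounded function can be estimated from a number of observations that does not grow with $N$. A second step turns an estimator that succeeds with small probability into one that succeeds with high probability. It is in the spirit of the sharp threshold arguments of Friedgut and Kalai (1996), and rests on an inequality of Borell (1985).

Section 2 sets out the testing problem, Section 3 derives the envelope, and Section 4 considers sparse matrices. Section 5 concludes. All proofs are in Appendix A.

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $x_+=\max(x,0)$. The level $p\in(0,1/2)$ is fixed and $z_p=\Phi^{-1}(1-p)$. The vector $z$ is $N(0,I_N)$, and $C$ is a generic constant.

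## 2 Testing with a large covariance matrix: Some preliminaries

Let the $N\times1$ vector of excess returns satisfy
$$r_t=\alpha+\Gamma f_t+u_t,\qquad t=1,\dots,T,$$
where $f_t$ contains $k_f$ observed factors. The null hypothesis is $\alpha=0$. The following assumption is maintained throughout.

**Assumption 1** *Conditional on the factors, the $u_t$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The matrix of regressors, including the intercept, has full column rank.*

Let $\iota$ be a vector of ones, let $M_F$ be the projection off the factors, and put $n=T-k_f-1$. An orthogonal transformation over time gives independent vectors
$$y=(\iota'M_F\iota)^{1/2}\hat\alpha\sim N(\theta,\Sigma),\qquad x_1,\dots,x_n\sim N(0,\Sigma),$$
where $\theta=(\iota'M_F\iota)^{1/2}\alpha$. We call the $x_t$ *residual vectors* and collect them in $X$.

A *test* is a measurable function $\psi(y,X)\in[0,1]$. This covers every test that is unaffected by adding linear combinations of the factors to the returns. An *estimator* is a symmetric $N\times N$ matrix computed from residual vectors, possibly with randomisation. It need not be positive definite.

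Let $\Pi_\psi(\delta,\Sigma)$ be the rejection probability when $\theta\sim N(0,\delta\sqrt{2/N}\,\Sigma)$, that is, when
$$y\sim N(0,\sigma_\delta^2\Sigma),\qquad \sigma_\delta^2=1+\delta\sqrt{2/N}. \tag{1}$$
The size at $\Sigma$ is $\Pi_\psi(0,\Sigma)$. For $\delta>0$ the direction of $\Sigma^{-1/2}\theta$ is uniform, and $\theta'\Sigma^{-1}\theta/\sqrt{2N}\to_p\delta$. Thus $\Pi_\psi$ is the large-$N$ form of the average power of Wald (1943). A prior of the same form is used by Barillas and Shanken (2018). If $\Sigma$ were known, the Neyman–Pearson test would reject for large $y'\Sigma^{-1}y$, with limiting power $\Phi(\delta-z_p)$.

For a symmetric matrix $P$ we write $P^\circ=\Sigma^{1/2}P\Sigma^{1/2}$.

**Definition 1** *The efficiency of $P\ne0$ at $\Sigma$ is*
$$e(P,\Sigma)=\frac{(\operatorname{tr}P^\circ)_+}{\sqrt N\,\|P^\circ\|_F}\in[0,1],$$
*and $e(0,\Sigma)=0$.*

Efficiency is a scale-free version of the usual invariant quadratic loss, since
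$$1-e^2(P,\Sigma)=\min_{c\ge0}N^{-1}\|cP^\circ-I_N\|_F^2. \tag{2}$$
Let $D$ be the diagonal part of $\Sigma$ and $R=(\rho_{ij})$ the correlation matrix. The diagonal weighting that underlies the PY test has $e(D^{-1},\Sigma)=(N/\operatorname{tr}R^2)^{1/2}$.

**Definition 2** *A plug-in Wald test reserves $k$ residual vectors $w_1,\dots,w_k$, computes an estimator $\hat P$ from the others, and rejects if*
$$1+\#\{j\le k:\ w_j'\hat Pw_j\ge y'\hat Py\}\le p(k+1).$$

Under the null, $y,w_1,\dots,w_k$ are exchangeable given $\hat P$. The size is therefore at most $p$ for all $N$, $n$ and $\Sigma$. This is the standard rank argument for Monte Carlo tests (Dufour (2006)). It replaces the centring by $N$ and scaling by $\sqrt{2N}$, which are derived for the true inverse.

## 3 From tests to regularised inverses: The power envelope

Fix $\bar\delta>0$ and $\varepsilon\in(0,1)$. In the next two theorems $K$ is an integer that depends only on $(p,\bar\delta,\varepsilon)$, and
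$$n^+=\lfloor(1+\varepsilon)n\rfloor+K.$$

**Theorem 1 (Plug-in Wald tests match every test)** *There is a $K$ such that the following holds for all $N\ge K$ and $n\ge1$. Let $\psi$ be any test that uses $n$ residual vectors. Then there exist an estimator $\hat P$ and a plug-in Wald test $\psi_W$, each using at most $n^+$ residual vectors, and numbers $a(\Sigma)\in[0,1]$, such that for every positive definite $\Sigma$ and every $\delta\in[0,\bar\delta]$,*
$$\Pi_\psi(\delta,\Sigma)\le\Phi\big(a(\Sigma)\delta-z_p\big)+\exp(z_p^2/2)\big[\Pi_\psi(0,\Sigma)-p\big]_++\varepsilon, \tag{3}$$
$$\Pr\big[e(\hat P,\Sigma)\ge a(\Sigma)-\varepsilon\big]\ge1-\varepsilon, \tag{4}$$
$$\Pi_{\psi_W}(\delta,\Sigma)\ge\Phi\big(a(\Sigma)\delta-z_p\big)-\varepsilon. \tag{5}$$

**Proof.** See Appendix A. ■

The estimator and the Wald test are built from $\psi$, without knowledge of $\Sigma$ or $\delta$. If $N,n\to\infty$, we can let $\varepsilon\to0$ so slowly that $n^+=n+o(n)$. Then
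$$\Pi_{\psi_W}(\delta,\Sigma)\ge\Pi_\psi(\delta,\Sigma)-o(1),$$
uniformly over $\delta\le\bar\delta$ and over any set of matrices on which $\psi$ has asymptotic level $p$.

By (2)–(4), a test that attains the power of the infeasible Wald test yields an estimator of $\Sigma^{-1}$ that is consistent up to scale. In this sense regularisation is necessary for efficient testing.

For a class $\mathcal S$ of positive definite matrices, define
$$\mathcal E_n(\mathcal S)=\sup_{\hat P}\inf_{\Sigma\in\mathcal S}E\,e(\hat P,\Sigma),\qquad \beta_n(\delta,\mathcal S)=\sup_\psi\inf_{\Sigma\in\mathcal S}\Pi_\psi(\delta,\Sigma).$$
The suprema are over procedures that use $n$ residual vectors, and the tests must have size at most $p$ throughout $\mathcal S$.

**Theorem 2 (Power envelope)** *There is a $K$ such that for all $N\ge K$, $n\ge1$, $\delta\in[0,\bar\delta]$ and every non-empty class $\mathcal S$,*
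$$\beta_n(\delta,\mathcal S)\le\Phi\big(\delta\,\mathcal E_{n^+}(\mathcal S)-z_p\big)+\varepsilon,\qquad
\beta_{n^+}(\delta,\mathcal S)\ge\Phi\big(\delta\,\mathcal E_n(\mathcal S)-z_p\big)-\varepsilon.$$
*The second bound is achieved by a plug-in Wald test.*

**Proof.** See Appendix A. ■

In particular, suppose that $N,n\to\infty$ and that $\mathcal E_{n'}(\mathcal S_N)\to\mathcal E$ whenever $n'/n\to1$. Then $\beta_n(\delta,\mathcal S_N)\to\Phi(\delta\mathcal E-z_p)$. Moreover, nothing is lost by requiring size control at matrices outside $\mathcal S_N$.

## 4 Sparse correlation matrices and multiple testing

In the asymptotic statements below $N\to\infty$ and $\delta$ is fixed. The plug-in tests reserve $k$ vectors, with $k\to\infty$ and $k=o(n)$. Sample moments of residual vectors are not centred.

### 4.1 Full efficiency

Let $\tilde R_{MT}$ be the Bonferroni estimator of BPS, computed from $n_1=n-k$ vectors. It has unit diagonal and off-diagonal elements
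$$\tilde\rho_{ij}=\hat\rho_{ij}\,I\big(\sqrt{n_1}\,|\hat\rho_{ij}|>b_N\big),\qquad b_N=\Phi^{-1}\Big(1-\frac{p}{N(N-1)}\Big). \tag{6}$$

**Assumption 2** *The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$ for a known constant $\kappa$. For some $q\in[0,1]$ and $m_N\ge1$, we have $\max_i\sum_{j\ne i}|\rho_{ij}|^q\le m_N$, where $0^0=0$.*

Form $\check R$ by raising to $1/\kappa$ every eigenvalue of $\tilde R_{MT}$ that is below $1/\kappa$. Let $\hat P_{MT}=\hat D^{-1/2}\check R^{-1}\hat D^{-1/2}$, where $\hat D$ contains the sample variances.

**Theorem 3 (Efficiency of the MT Wald test)** *If $m_N(\ln N/n)^{1-q/2}\to0$, the plug-in Wald test with weight $\hat P_{MT}$ has power $\Phi(\delta-z_p)+o(1)$, uniformly under Assumption 2.*

**Proof.** See Appendix A. ■

The proof is a Frobenius norm calculation of the kind in Bickel and Levina (2008). No lower bound on the non-zero correlations is needed, and for bounded $m_N$ the only growth condition is $\ln N=o(n)$. For $q=0$ the theorem asks for $n\gg m_N\ln N$, whereas the spectral norm rate of Cai and Zhou (2012) vanishes only if $n\gg m_N^2\ln N$.

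The sparsity assumption of BPS does not bound the eigenvalues away from zero. Without such a bound, small errors in $\tilde R_{MT}$ can produce large errors in its inverse. The next result deals with this for any linear covariance structure in the sense of Anderson (1973).

**Theorem 4 (Linear structures)** *Let $\mathcal L$ be a known linear space of symmetric matrices, of dimension $d$. Let $\mathcal S$, assumed non-empty, consist of the positive definite $\Sigma\in\mathcal L$ with*
$$\tfrac12\operatorname{tr}\Sigma^2-\ln\det\Sigma\le NB.$$
*Then, for an absolute constant $C$ and all $N$ and $n$,*
$$\mathcal E_n(\mathcal S)\ge1-C\left[\frac{B(1+d/N)}{n}\right]^{1/3}.$$

**Proof.** See Appendix A. ■

For bounded $B$ and $n\to\infty$, no power is lost if the number of covariance parameters is small relative to the number of scalar observations, $d=o(Nn)$. For an unrestricted matrix this is the familiar condition $N=o(n)$.

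**Corollary 1** *Suppose that each row of $R$ has at most $m$ non-zero off-diagonal elements, all at least $\rho_{\min}$ in absolute value, where $m$ and $\rho_{\min}>0$ are fixed. Suppose also that $-N^{-1}\ln\det R\le B_N$, with $B_N=o(n)$ and $\ln N=o(n)$. Then there is a plug-in Wald test with power $\Phi(\delta-z_p)+o(1)$ uniformly over this class.*

**Proof.** See Appendix A. ■

### 4.2 The transition to diagonal weighting

**Assumption 3** *The constants $m$, $\kappa$ and $v$ are fixed. Each row of $R$ has at most $m$ non-zero off-diagonal elements, and $\lambda_{\min}(R)\ge1/\kappa$. All but $o(N)$ rows satisfy $\sum_{j\ne i}\rho_{ij}^2=v$. At least $N/\ln N$ units are isolated, that is, uncorrelated with all the others.*

Under this assumption the efficiency of diagonal weighting tends to $(1+v)^{-1/2}$.

**Theorem 5 (Optimality of diagonal weighting, and the exact transition)**

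*(i) Let $R$ satisfy Assumption 3, and suppose that for some fixed $c>0$,*
$$n\max_i\ln(R^{-1})_{ii}\le(2-c)\ln N. \tag{7}$$
*Let $\mathcal S_R$ consist of the matrices obtained from $R$ by reordering the units. Then*
$$\beta_n(\delta,\mathcal S_R)\le\Phi\big(\delta/\sqrt{1+v}-z_p\big)+o(1).$$
*In particular, this bounds the power at $R$ of every test that has size at most $p$ at $R$ and is invariant to the ordering.*

*(ii) Let $\mathcal S^{(1)}$ consist of all positive definite matrices with at most one non-zero off-diagonal element per row. If $n\to\infty$ and $(\ln N)/n\to\xi\in[0,\infty]$, then*
$$\beta_n(\delta,\mathcal S^{(1)})\to\Phi\left(\frac{\delta}{\sqrt{2-\exp(-2\xi)}}-z_p\right). \tag{8}$$

**Proof.** See Appendix A. ■

The limit (8) is attained by the following row-wise multiple testing procedure.

1. Using $n_1=n-2k$ vectors, call the pair $(i,j)$ significant if $(1-\hat\rho_{ij}^2)^{(n_1-1)/2}\le1/(N\ln N)$.
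2. Keep a significant pair if neither of its units belongs to another significant pair. Treat the kept pairs and the remaining single units as blocks.
3. Estimate the covariance matrix of each block from $k$ further vectors. Use the block diagonal matrix of their inverses in Definition 2.

## 5 Concluding Remarks

For normal errors and average power, testing a large pricing model and estimating its inverse covariance matrix are asymptotically the same problem. The relevant measure of estimation accuracy is the efficiency in Definition 1. For sparse matrices satisfying the conditions of Section 4.1, multiple testing leads to a fully efficient test with $N$ almost exponential in $T$. Theorem 5 shows that $\ln N=o(T)$ cannot be relaxed in general.

The results have limits. Normality and independence over time are used throughout, and nothing is claimed about power against a particular vector of pricing errors. Theorems 1, 2 and 4 and Corollary 1 are existence results, and the constant $K$ is not of practical size. The tests in Theorems 3 and 5(ii) are simple to compute, but their small sample power has not been studied here. When $T$ is of order $\ln N$, we have a closed form for the whole envelope only with one non-zero correlation per row. For other classes, Theorem 2 reduces that calculation to an estimation problem.

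## Appendix A Mathematical Proofs

Successive steps of each construction use disjoint sets of residual vectors. Put $\mathcal I(x)=\phi(\Phi^{-1}(x))$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is concave, and $\mathcal I'(x)=-\Phi^{-1}(x)$.

For an integer $J\ge1$ let $g_J(x)=x(1-x^2)^J$. If $A$ is symmetric and $\|A\|_F\le1$, inspection of its eigenvalues gives
$$\|g_J(A)\|\le J^{-1/2},\qquad|\operatorname{tr}g_J(A)-\operatorname{tr}A|\le J,\qquad\|g_J(A)\|_F^2\le\operatorname{tr}[Ag_J(A)]\le\|A\|_F^2. \tag{A.1}$$

### A.1 Lemmas

**Lemma 1** *(i) If $A$ is symmetric, $0\le f\le1$ and $Ef(z)=\pi$, then*
$$E[f(z)(z'Az-\operatorname{tr}A)]\le\sqrt2\,\|A\|_F\,\mathcal I(\pi)+C\|A\|.$$
*(ii) Let $P\ne0$ be non-random, with $\operatorname{tr}P^\circ\ge0$. If $N,k\to\infty$ and $\|P^\circ\|/\|P^\circ\|_F\to0$, the plug-in Wald test with weight $P$ has power $\Phi(\delta e(P,\Sigma)-z_p)+o(1)$, uniformly in $\delta\le\bar\delta$. The condition on $P^\circ$ holds whenever $e(P,\Sigma)\to1$.*

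**Proof.** For $A\neq0$, diagonalisation expresses $Q_A=(z'Az-\operatorname{tr}A)/(\sqrt2\|A\|_F)$ as a sum of independent centred variables. Their variances sum to one and their third absolute moments sum to at most $C\|A\|/\|A\|_F$. By the Berry–Esseen theorems, both the Kolmogorov and the $L^1$-Wasserstein distance from $Q_A$ to $N(0,1)$ are at most $C\|A\|/\|A\|_F$ (Chen, Goldstein and Shao (2011, Chapter 3)).

For (i), couple $Q_A$ to a standard normal $\zeta$ at this $L^1$ distance. The Neyman–Pearson lemma gives $E(f\zeta)\le\mathcal I(\pi)$.

For (ii), take $A=P^\circ$ and standardise all $k+1$ quadratic forms as in $Q_A$. The reserved forms are independent copies of $Q_A$, so the order statistic that serves as critical value converges in probability to $z_p$. By (1), the standardised $y'Py$ has the law of $\sigma_\delta^2Q_A+\delta e(P,\Sigma)$. This gives the power. Finally, $P^\circ/\|P^\circ\|_F$ is at Frobenius distance $\sqrt{2-2e(P,\Sigma)}$ from $I_N/\sqrt N$, which proves the last assertion. ■

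**Lemma 2** *Let $f:\mathbb R^N\to[0,1]$ be measurable and $k\ge6$. There is an estimator $\hat H$, depending only on $f$ and $k$ residual vectors, such that for every $\Sigma$,*
$$E\|\hat H^\circ-H\|_F^2\le3/k,\qquad\text{where }H=E\big[f(\Sigma^{1/2}z)(zz'-I_N)\big].$$
*Also $\|H\|_F\le1/\sqrt2$.*

**Proof.** Put $F(z)=f(\Sigma^{1/2}z)$, so that $\operatorname{Var}F\le1/4$. Then $\|H\|_F^2=\operatorname{Cov}(F,z'Hz)\le\|H\|_F/\sqrt2$, which is the last claim.

Suppose first that $f$ is smooth with bounded derivatives. Collect the vectors in $W=\Sigma^{1/2}Z$ and define
$$\hat H=\int\nabla^2f(Wu)\,du,$$
where $du$ is the uniform probability on the unit sphere of $\mathbb R^k$. Then $\hat H^\circ=\int\nabla^2F(Zu)\,du$, and Gaussian integration by parts gives $E\hat H^\circ=H$.

Let $F=\sum_jF_j$ be the Hermite decomposition by degree. For unit vectors $u$ and $v$, the vectors $Zu$ and $Zv$ are standard normal with correlation $u'v$. Hence
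$$E\operatorname{tr}\big[\nabla^2F(Zu)\nabla^2F(Zv)\big]=\sum_{j\ge2}j(j-1)(u'v)^{j-2}EF_j^2.$$
Integrate over $u$ and $v$. The term $j=2$ equals $\|H\|_F^2$, and the odd terms vanish. For $j=2i+2$ the coefficient of $EF_j^2$ is
$$c_i=(2i+2)(2i+1)\frac{1\cdot3\cdots(2i-1)}{k(k+2)\cdots(k+2i-2)}.$$
We have $c_1=12/k$ and, because $k\ge6$,
$$\frac{c_{i+1}}{c_i}=\frac{(2i+4)(2i+3)}{(2i+2)(2i+k)}\le1.$$
Therefore $E\|\hat H^\circ-H\|_F^2\le(12/k)\operatorname{Var}F\le3/k$. The same calculation gives $E\|\hat H^\circ\|_F^2\le2EF^2$, without any restriction on the range of $f$.

For general $f$, choose Gaussian convolutions $f_l$ of $f$ that are within $2^{-l}$ of $f$ in $L^2(N(0,I_N))$. Apply the last bound to $f_{l+1}-f_l$ at $\Sigma=I_N$. It shows that the corresponding $\hat H_l$ converge Lebesgue almost everywhere, and we call the limit $\hat H$. Also $f_l\to f$ almost everywhere. For any $\Sigma$, bounded convergence and Fatou's lemma now give the result. If $f$ depends measurably on a parameter, these choices can be made measurably. ■

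**Lemma 3** *Let $P$ be a given symmetric matrix.*

*(i) For $P\ne0$ there are statistics $\hat s$ and $\hat e$, based on $2k$ residual vectors, such that $\hat s/\|P^\circ\|_F\to_p1$ and $\hat e-e(P,\Sigma)\to_p0$ as $k\to\infty$, uniformly in $N$, $P$ and $\Sigma$. For $P=0$ we set $\hat e=0$.*

*(ii) There is an estimator $\hat G$, based on $2Jk$ residual vectors, such that $E\|\hat G^\circ-g_J(P^\circ)\|_F^2\le C_J/k$ whenever $\|P^\circ\|_F\le1$. The constant $C_J$ depends only on $J$.*

**Proof.** (i) Take
$$\hat s^2=\frac1k\sum_{j=1}^k(w_j'Pw_{k+j})^2,\qquad\hat e=\frac{\big(k^{-1}\sum_{j=1}^kw_j'Pw_j\big)_+}{\sqrt N\,\hat s}.$$
The summands of $\hat s^2$ have mean $\|P^\circ\|_F^2$ and second moment at most $9\|P^\circ\|_F^4$. Those in the numerator of $\hat e$ have mean $\operatorname{tr}P^\circ$ and variance $2\|P^\circ\|_F^2$. Apply Chebyshev's inequality.

(ii) Let $S_1,\dots,S_{2J}$ be sample covariance matrices of disjoint sets of $k$ vectors. Put $P_1=P$ and $P_{j+1}=P_jS_jP$, and write $P_j^\circ=\Sigma^{1/2}P_j\Sigma^{1/2}$. Then $EP_j^\circ=(P^\circ)^j$. For any matrices $A_1$ and $A_2$,
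$$E\|A_1(zz'-I_N)A_2\|_F^2=\|A_1\|_F^2\|A_2\|_F^2+\|A_1A_2\|_F^2\le2\|A_1\|_F^2\|A_2\|_F^2.$$
Hence $v_j=E\|P_j^\circ-(P^\circ)^j\|_F^2$ satisfies $v_1=0$ and $v_{j+1}\le v_j+2(1+v_j)/k$. Replace $x^j$ by $P_j$ in the polynomial $g_J$ and take the symmetric part. ■

**Lemma 4** *For each $\varepsilon>0$ there is a $K$ with the following property. For $N\ge K$ and any given symmetric $P$, there is a plug-in Wald test, based on $K$ residual vectors, whose power is at least $\Phi(\delta e(P,\Sigma)-z_p)-\varepsilon$ for all $\Sigma$ and $\delta\le\bar\delta$.*

**Proof.** Write $e=e(P,\Sigma)$, fix a small $\eta>0$, and compute $\hat e$ and $\hat s$. By Lemma 3(i), with probability as close to one as we wish, $|\hat e-e|\le\eta$ and, if $P\neq 0$, the matrix $A=P^\circ/(2\hat s)$ satisfies $1/4\le\|A\|_F\le1$. We work on this event.

If $\hat e<2\eta$, use the weight $I_N$. Since $\sigma_\delta\ge1$, the power is at least $p-1/(k+1)$. This suffices for small $\eta$ and large $k$, because $e\le3\eta$.

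Otherwise $e\ge\eta$. Use as weight the estimator $\hat G$ of Lemma 3(ii), applied to $P/(2\hat s)$. For $G=g_J(A)$ and large $N$, (A.1) gives
$$\frac{\operatorname{tr}G}{\sqrt N\|G\|_F}\ge e-\frac{4J}{\sqrt N},\qquad\|G\|_F\ge\frac{\operatorname{tr}G}{\sqrt N}\ge\frac\eta5,\qquad\frac{\|G\|}{\|G\|_F}\le\frac5{\eta\sqrt J}.$$
For large $k$ the same bounds hold for $\hat G^\circ$, up to arbitrarily small errors and with probability arbitrarily close to one. Lemma 1(ii) completes the proof. The constants are chosen in the order $\eta$, $J$, $k$, and then the lower bound on $N$. ■

**Lemma 5** *Let $Z$ be an $N\times l'$ standard normal matrix, let $Z_1$ be its first $l$ columns, and suppose that $\rho=\sqrt{l/l'}\le\bar\rho<1$. Let $\mathcal A$ be an event of probability $\Phi(t)$ that is invariant under $Z\mapsto ZO$ for all orthogonal $O$. Then*
$$E\operatorname{Var}(1_{\mathcal A}\mid Z_1)\ge\frac{\exp(-t^2)}{2\pi}\sqrt{1-\rho^2}-o(1)$$
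*as $l'\to\infty$, where the remainder depends only on $l'$ and $\bar\rho$.*

**Proof.** Let $Q$ be the projection of $\mathbb R^{l'}$ on its first $l$ coordinates. Let $M_d$ be the average of $(OQO')^{\otimes d}$ over Haar distributed $O$. We first show that
$$\|M_d\|\le\rho^d+C_d/l'. \tag{A.2}$$
The orthogonal projector $V$ on the leading eigenspace of $M_d$ commutes with every $O^{\otimes d}$. Hence
$$\|M_d\|=\operatorname{tr}(V'Q^{\otimes d}V)/\operatorname{tr}(V'V).$$
By the first fundamental theorem for the orthogonal group (Weyl (1939)), every matrix that commutes with all $O^{\otimes d}$ is a linear combination of the matrices $V_\nu$. Here $\nu$ ranges over the pairings of the $d$ row indices and $d$ column indices, taken together, and the entries of $V_\nu$ are the corresponding products of Kronecker deltas.

For distinct pairings $\nu$ and $\mu$, both $\operatorname{tr}(V_\nu'V_\mu)$ and $\operatorname{tr}(V_\nu'Q^{\otimes d}V_\mu)$ lie in $[0,(l')^{d-1}]$. For $\nu=\mu$, the first equals $(l')^d$ and the second is at most $\rho^d(l')^d$. Indeed, at least $d/2$ pairs contain a row index, and each such pair contributes a factor $l/l'=\rho^2$. The number of pairings depends only on $d$, so (A.2) follows.

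Since $M_d\otimes I-M_{d+1}$ is positive semi-definite, $\|M_d\|$ is non-increasing in $d$. Use (A.2) up to a large fixed degree and monotonicity beyond it. This gives $\|M_d\|\le\rho^d+o(1)$ uniformly in $d$.

Now expand $h=1_{\mathcal A}=\sum_dh_d$ by Hermite degree. Let $a_d\in(\mathbb R^N)^{\otimes d}\otimes(\mathbb R^{l'})^{\otimes d}$ be the symmetric coefficient tensor of $h_d$, scaled so that $\|a_d\|^2=Eh_d^2$. Conditioning on $Z_1$ acts on $a_d$ as $I\otimes Q^{\otimes d}$, and $a_d$ is fixed by every $I\otimes O^{\otimes d}$. Therefore
$$E\big[E(h\mid Z_1)^2\big]=\sum_d\langle a_d,(I\otimes M_d)a_d\rangle\le\sum_d\rho^dEh_d^2+o(1).$$
The last sum is the probability that $Z$ and a $\rho$-correlated copy of $Z$ both lie in $\mathcal A$. By Borell (1985), a half-space maximises this probability among sets of the same Gaussian measure. The sum is thus at most
$$\Phi(t)-\int_\rho^1\frac{\exp[-t^2/(1+s)]}{2\pi\sqrt{1-s^2}}\,ds\le\Phi(t)-\frac{\exp(-t^2)}{2\pi}\sqrt{1-\rho^2}.$$
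Subtracting from $Eh^2=\Phi(t)$ proves the lemma. ■

**Lemma 6** *For $\gamma,\varepsilon\in(0,1)$ there is a $K$, depending only on them, with the following property. For any estimator $\hat P_0$ based on $n$ vectors, there is an estimator $\hat P$ based on at most $\lfloor(1+\varepsilon)n\rfloor+K$ vectors such that, for all $\Sigma$ and $a$,*
$$\Pr[e(\hat P_0,\Sigma)\ge a]\ge\gamma\quad\Longrightarrow\quad\Pr[e(\hat P,\Sigma)\ge a-\varepsilon]\ge1-3\varepsilon.$$

**Proof.** An estimator may ignore some vectors, so by enlarging $K$ we may assume that $n$ exceeds any given constant. Let $L$ be a large integer, chosen below, and put $n_j=n+j\lfloor\varepsilon n/L\rfloor$ for $0\le j\le L$. Write the first $n_j$ residual vectors as $\Sigma^{1/2}Z_j$.

Fix $\Sigma$ and $a$ for which the premise holds. Let $f(Z_0)$ be the probability, given $Z_0$, that $e(\hat P_0,\Sigma)\ge a$. Define
$$F_j=E_Uf(Z_jU),$$
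where $U$ is a Haar distributed $n_j\times n$ matrix with orthonormal columns. Then $F_j$ is invariant under right rotations of $Z_j$, and $F_{j+1}$ is the average of $F_j$ over right rotations of $Z_{j+1}$. Put
$$b=\frac{\min(\gamma/4,\varepsilon/2)}{L},\qquad\eta_j=\frac\gamma2\,b^j,\qquad\mathcal A_j=\{F_j>\eta_j\},\qquad\mu_j=\Pr(\mathcal A_j).$$
Since $EF_0\ge\gamma$, we have $\mu_0\ge\gamma/2$. By the invariance of $\mathcal A_{j+1}$,
$$\Pr(\mathcal A_j\setminus\mathcal A_{j+1})\le\eta_j^{-1}E\big(F_j1_{\mathcal A_{j+1}^c}\big)=\eta_j^{-1}E\big(F_{j+1}1_{\mathcal A_{j+1}^c}\big)\le b. \tag{A.3}$$

We claim that $\mu_L\ge1-\varepsilon$. If not, (A.3) places every $\mu_j$ in $[\gamma/4,1-\varepsilon/2]$. For large $n$ we have $1-n_j/n_{j+1}\ge\varepsilon/(4L)$. Since $\mathcal A_j$ depends only on $Z_j$, Lemma 5 and (A.3) give
$$\frac{c_0}{\sqrt L}-o(1)\le E\operatorname{Var}(1_{\mathcal A_{j+1}}\mid Z_j)\le\Pr(\mathcal A_j\,\triangle\,\mathcal A_{j+1})\le\mu_{j+1}-\mu_j+2b,$$
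where $c_0>0$ depends only on $\gamma$ and $\varepsilon$. Summing over $j$ gives $c_0\sqrt L\le2+o(1)$ as $n\to\infty$ with $L$ fixed. Choose $L$ with $c_0\sqrt L\ge3$. This is a contradiction for all large $n$, which proves the claim.

To construct $\hat P$, draw independent Haar matrices $U_1,\dots,U_M$ of size $n_L\times n$. Apply $\hat P_0$, with independent randomisation, to each observable matrix $(\Sigma^{1/2}Z_L)U_i$. The probability that no candidate has efficiency at least $a$ is at most $\varepsilon+(1-\eta_L)^M$. This is at most $2\varepsilon$ for a suitable $M=M(\gamma,\varepsilon)$.

By Lemma 3(i), a fixed number of further vectors estimates all $M$ efficiencies to within $\varepsilon/2$, with probability at least $1-\varepsilon$. Select the candidate with the largest estimate. The construction involves neither $\Sigma$ nor $a$. ■

### A.2 Proofs of theorems for the power envelope

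**Proof of Theorem 1.** Let $\gamma>0$ be small. Draw $t$ uniformly on $[0,\bar\delta]$, independently of the data. Given $(t,X)$, let $f(\cdot)=\psi(\sigma_t\,\cdot\,,X)$ and $\pi=E_zf(\Sigma^{1/2}z)$, and let $H$ be as in Lemma 2. Write $\Pi(t)=\Pi_\psi(t,\Sigma)$. Differentiating the normal density in (1) gives
$$\Pi(t)=E(\pi\mid t),\qquad\Pi'(t)=\frac{E(\operatorname{tr}H\mid t)}{\sigma_t^2\sqrt{2N}}. \tag{A.4}$$

Let $G=g_J(H)$. By (A.1) and Lemma 1(i),
$$\|G\|_F^2\le\operatorname{tr}(HG)=E_z\big[f(\Sigma^{1/2}z)(z'Gz-\operatorname{tr}G)\big]\le\sqrt2\,\|G\|_F\,\mathcal I(\pi)+CJ^{-1/2}.$$
Solving this quadratic inequality, and taking $J=J(\gamma)$ large, we obtain
$$\|G\|_F\le\sqrt2\,\mathcal I(\pi)+\gamma. \tag{A.5}$$

Compute $\hat H$ by Lemma 2. Apply Lemma 3(ii) to $\hat H$, and call the result $\hat P_0$. For large $k$, the matrix $\hat H^\circ$ is close to $H$ with high probability, and then $\|\hat H^\circ\|_F\le1$. The polynomial $g_J$ is Lipschitz on the Frobenius unit ball, with a constant that depends only on $J$. Hence, for some $k=k(\gamma)$,
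$$\Pr\big(\|\hat P_0^\circ-G\|_F\le\gamma\mid t,X\big)\ge1-\gamma.$$

Write $e_0=e(\hat P_0,\Sigma)$. On the event just displayed, (A.1) gives
$$\operatorname{tr}H\le J+\gamma\sqrt N+\operatorname{tr}\hat P_0^\circ\le J+\gamma\sqrt N+e_0\sqrt N\,(\|G\|_F+\gamma).$$
If $\sqrt N\ge J/\gamma$, (A.5) then yields $\operatorname{tr}H/\sqrt{2N}\le e_0\mathcal I(\pi)+4\gamma$. Outside the event, $\operatorname{tr}H/\sqrt{2N}\le1/2$ by Lemma 2. Since $\sigma_t\ge1$, it follows from (A.4) that
$$\Pi'(t)\le E\big[e_0\mathcal I(\pi)\mid t\big]+5\gamma. \tag{A.6}$$

Define $a=a(\Sigma)$ as the largest number in $[0,1]$ with $\Pr(e_0\ge a)\ge\gamma$. Then $\Pr(e_0>a)\le\gamma$. By (A.6) and the concavity of $\mathcal I$,
$$\Pi'(t)\le a\,\mathcal I(\Pi(t))+h(t),\qquad h(t)=\Pr(e_0>a\mid t)+5\gamma,\qquad\int_0^{\bar\delta}h(t)\,dt\le6\gamma\bar\delta.$$
The function $\Psi(t)=\Phi(at-z_p)$ solves $\Psi'=a\mathcal I(\Psi)$, with $\Psi(0)=p$. Bounding $\mathcal I$ by its tangent at $\Psi(t)$ gives
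$$(\Pi-\Psi)'(t)\le a(z_p-at)(\Pi-\Psi)(t)+h(t).$$
The integral of $a(z_p-at)$ over any subinterval of $[0,\infty)$ is at most $z_p^2/2$. By Gronwall's inequality,
$$\Pi(\delta)-\Psi(\delta)\le\exp(z_p^2/2)\big\{[\Pi(0)-p]_++6\gamma\bar\delta\big\}.$$
For small $\gamma$ this is (3).

The estimator $\hat P_0$ uses $n$ vectors, plus a number that depends only on $\gamma$. Apply Lemma 6 to it, with $\varepsilon'=\varepsilon/(4+\bar\delta)$ in place of $\varepsilon$. The resulting $\hat P$ satisfies (4). Finally, apply Lemma 4 with $\varepsilon'$, conditionally on $\hat P$. The resulting test has power at least
$$E\,\Phi\big(\delta e(\hat P,\Sigma)-z_p\big)-\varepsilon'\ge\Phi(a\delta-z_p)-(4+\bar\delta)\varepsilon',$$
which is (5). ■

**Proof of Theorem 2.** Let $\varepsilon'>0$ be small. Apply Theorem 1, with $\varepsilon'$, to a test of size at most $p$ on $\mathcal S$. By (4), $Ee(\hat P,\Sigma)\ge a(\Sigma)-2\varepsilon'$, so $\inf_{\mathcal S}a(\Sigma)\le\mathcal E_{n^+}(\mathcal S)+2\varepsilon'$. The first inequality now follows from (3).

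For the second, choose $\hat P_0$ with $Ee(\hat P_0,\Sigma)\ge\mathcal E_n(\mathcal S)-\varepsilon'$ throughout $\mathcal S$. Since $0\le e\le1$,
$$\Pr\big[e(\hat P_0,\Sigma)\ge\mathcal E_n(\mathcal S)-2\varepsilon'\big]\ge\varepsilon'.$$
Apply Lemma 6 and then Lemma 4, with all tolerances equal to $\varepsilon'$. In both parts the total error is at most $C(1+\bar\delta)\varepsilon'$. ■

### A.3 Proofs of theorems and corollary for sparse matrices

**Proof of Theorem 3.** The test is scale invariant, so take $D=I_N$. Put $\tau=b_N/\sqrt{n_1}$. Then $b_N^2\sim4\ln N$ and $\tau\to0$. By Bernstein's inequality and a union bound, with probability tending to one,
$$\max_i|\hat\sigma_{ii}-1|\le C\tau,\qquad\max_{i\neq j}|\hat\rho_{ij}-\rho_{ij}|\le C\tau. \tag{A.7}$$
On this event, a pair with $|\rho_{ij}|\le\tau/5$ is retained only if $|\hat\sigma_{ij}-\rho_{ij}|\ge(0.8-o(1))\tau$. The products $x_{it}x_{jt}$ have variance $1+o(1)$ for such a pair, so Bernstein's inequality bounds the probability of this deviation by $N^{-1.28+o(1)}$. Hence only $o_p(N)$ such pairs are retained, each with error at most $C\tau$.

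For every other pair, $|\tilde\rho_{ij}-\rho_{ij}|\le C\min(|\rho_{ij}|,\tau)$. Therefore
$$\|\tilde R_{MT}-R\|_F^2\le CNm_N\tau^{2-q}+o_p(N)=o_p(N).$$
The matrix $\check R$ is the Frobenius projection of $\tilde R_{MT}$ on a convex set that contains $R$, so it obeys the same bound. It follows that $\|\check R^{-1}-R^{-1}\|_F\le\kappa^2\|\check R-R\|_F=o_p(\sqrt N)$. Together with (A.7) and $\|R\|\le\kappa$, this gives $\|\hat P_{MT}^\circ-I_N\|_F=o_p(\sqrt N)$. Now use (2) and Lemma 1(ii). All the bounds are uniform over the class. ■

**Proof of Theorem 4.** Estimators may be taken to lie on the Frobenius unit sphere, which is compact and on which $e(\cdot,\Sigma)$ is bounded and continuous. The model is dominated. By the minimax theorem (Le Cam (1986, Chapter 2)), $\mathcal E_n(\mathcal S)$ is the infimum, over finitely supported priors on $\mathcal S$, of the largest attainable expected efficiency. Fix such a prior.

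Let $\omega=[B(1+d/N)/n]^{1/3}$. We may assume that $\omega\le1/4$. Also $B\ge1/2$, because $\mathcal S$ is non-empty. Divide the vectors into batches of size $k=\lceil(1+d/N)/\omega^2\rceil$. There are at least $B/(4\omega)$ complete batches.

For positive definite $M$, consider the auxiliary loss
$$\ell(M,\Sigma)=\tfrac12\operatorname{tr}[(M\Sigma)^2]-\ln\det(M\Sigma)>0.$$
It is strictly convex in $M$, and diverges at the boundary of the cone and at infinity. Let $M_j$ minimise its posterior expectation after $j$ batches, and put $\mathcal R_j=E\ell(M_j,\Sigma)$. These risks are non-increasing and $\mathcal R_0\le NB$. Hence, for some $j$,
$$\mathcal R_j-\mathcal R_{j+1}\le4N\omega. \tag{A.8}$$

Condition on the first $j$ batches, and put $A=M_j^{1/2}\Sigma M_j^{1/2}$. The first order condition for $M_j$ reads
$$E(A^2)=I_N. \tag{A.9}$$
This is the normalisation known as operator scaling (Gurvits (2004)).

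Multiply the next batch by $M_j^{1/2}$, and let $S$ be its sample covariance matrix. Project $S$ on $M_j^{1/2}\mathcal LM_j^{1/2}$ and then on the positive semi-definite cone, and call the result $\hat A$. Both sets contain $A$. For any symmetric $V$ with $\|V\|_F=1$, (A.9) gives
$$E\{\operatorname{tr}[V(S-A)]\}^2=\frac2kE\operatorname{tr}(VAVA)\le\frac2kE\operatorname{tr}(V^2A^2)=\frac2k.$$
Summing over an orthonormal basis of $M_j^{1/2}\mathcal LM_j^{1/2}$, we obtain $E\|\hat A-A\|_F^2\le2d/k\le2N\omega^2$.

Let $W$ be obtained by applying $x\mapsto1/\max(x,1/2)$ to the eigenvalues of $\hat A$. Replacing $M_j$ by $M_j^{1/2}WM_j^{1/2}$ changes the loss by
$$\tfrac12\operatorname{tr}[(WA)^2]-\tfrac12\operatorname{tr}A^2-\ln\det W.$$
Since $\|W\|\le2$ and $E\|A\|_F^2=N$, substituting $\hat A$ for $A$ alters the expectation of this expression by at most $CN\omega$. After the substitution, an eigenvalue $x$ of $\hat A$ contributes
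$$\tfrac12-\tfrac12x^2+\ln x\quad\text{if }x\ge\tfrac12,\qquad\tfrac32x^2-\ln2\quad\text{if }0\le x<\tfrac12.$$
Both are at most $-(x-1)^2/4$. Taking unconditional expectations,
$$\mathcal R_{j+1}-\mathcal R_j\le-\tfrac14E\|\hat A-I_N\|_F^2+CN\omega.$$
With (A.8), this gives $E\|\hat A-I_N\|_F^2\le CN\omega$, and hence $E\|A-I_N\|_F^2\le CN\omega$. The matrices $A$ and $M_j^\circ$ have the same eigenvalues. By (2), $Ee(M_j,\Sigma)\ge1-C\omega$. ■

**Proof of Corollary 1.** Apply (6) to half of the vectors. The first paragraph of the proof of Theorem 3 uses no eigenvalue condition. It shows that, with probability tending to one, the retained pairs include all correlated pairs and at most $N$ others, and that $1/2\le\hat\sigma_{ii}/\sigma_{ii}\le2$ for all $i$.

Multiply the remaining vectors by $\hat D^{-1/2}$. On this event their covariance matrix lies in the linear space defined by the diagonal and the retained pairs, which has $d\le(m+2)N$. It satisfies the bound in Theorem 4 with $B=2(m+1)+\ln2+B_N$. After reserving $k$ vectors and undoing the rescaling, Theorem 4 provides an estimator whose efficiency tends to one in probability, uniformly over the class. Lemma 1(ii) gives the power. ■

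**Proof of Theorem 5.** (i) For small $\varepsilon$, (7) continues to hold for $n^+$ with a smaller $c$, because $(R^{-1})_{ii}\le\kappa$. By Theorem 2 it is therefore enough to show that (7) implies $\mathcal E_n(\mathcal S_R)\le(1+v)^{-1/2}+o(1)$.

Place unit $i$ in position $s(i)$, where $s$ is a uniform random permutation. Take any estimator, scaled so that $\|\hat P\|_F^2=N$, and put $P_{ij}=\hat P_{s(i),s(j)}$ and $P^\circ=R^{1/2}PR^{1/2}$. Let $\Delta=R^2-(1+v)R$. By the Cauchy–Schwarz inequality,
$$(1+v)\operatorname{tr}(PR)=\operatorname{tr}(P^\circ R)-\operatorname{tr}(P\Delta)\le\|P^\circ\|_F\|R\|_F+|\operatorname{tr}(P\Delta)|.$$
Since $\|R\|_F^2=N(1+v)+o(N)$ and $\|P^\circ\|_F\ge\sqrt N/\kappa$, it remains to prove that $E|\operatorname{tr}(P\Delta)|=o(N)$.

The entries of $\Delta$ are bounded. All but $o(N)$ of its diagonal entries vanish, so the diagonal contributes $o(N)$. Each row has at most $m^2+m$ non-zero off-diagonal entries. Fix $i\ne j$ with $\Delta_{ij}\ne0$, and note that neither unit is isolated.

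Condition on the positions of all non-isolated units other than $i$. Then $s(i)$ is uniform on $M\ge N/\ln N$ positions. Take as reference the law under which the series in these positions are independent standard normal, and independent of the rest. Let $\Lambda_h$ be the likelihood ratio when $s(i)=h$. Under the true law,
$$\ln\Lambda_{s(i)}=\frac n2\ln(R^{-1})_{ii}+\frac12\sum_{t=1}^n(x_{it}^2-\zeta_t^2),$$
where $x_{it}$ is the observation on unit $i$ and $\zeta_t$ is the standardised error in its regression on the other units. The second term has mean zero and variance
$$n\big[1-1/(R^{-1})_{ii}\big]\le n\ln(R^{-1})_{ii}\le2\ln N.$$
By (7) and Chebyshev's inequality, $\Pr(\Lambda_{s(i)}>N^{1-c/4})=O(1/\ln N)$. For any data-dependent set $\mathcal J$ of at most $\eta^{-2}$ positions, a change of measure then gives
$$\Pr\big(s(i)\in\mathcal J\big)\le O(1/\ln N)+N^{1-c/4}\eta^{-2}/M\to0.$$

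Let $\|P_j\|$ be the Euclidean norm of row $j$ of $P$. Take for $\mathcal J$ the positions $h$ with $|\hat P_{s(j),h}|>\eta\|P_j\|$. Since $\eta>0$ is arbitrary, $E(P_{ij}^2/\|P_j\|^2)\to0$ uniformly over the pairs considered, with the convention $0/0=0$. Summing over these $O(N)$ pairs,
$$E\sum|P_{ij}|\le\big[(m^2+m)N\big]^{1/2}\Big[\sum E\big(P_{ij}^2/\|P_j\|^2\big)\Big]^{1/2}=o(N).$$
This proves (i).

(ii) Put $v_*=1-\exp(-2\xi)$. If $\xi=0$, the upper bound is the power with known covariance matrix. Otherwise fix $\rho^2<v_*$. Leave $\lceil N/\ln N\rceil$ units isolated, or one more if parity requires it, and pair the rest with correlation $\rho$. Assumption 3 holds with $v=\rho^2$, and (7) holds because $\max_i(R^{-1})_{ii}=1/(1-\rho^2)$. Apply (i) and let $\rho^2\uparrow v_*$.

For the lower bound, consider the procedure in Section 4.2. For an uncorrelated pair, $\hat\rho_{ij}^2$ has the $\mathrm{Beta}(1/2,(n_1-1)/2)$ law. This is stochastically smaller than $\mathrm{Beta}(1,(n_1-1)/2)$, so
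$$\Pr(\hat\rho_{ij}^2\ge x)\le(1-x)^{(n_1-1)/2}.$$
Each unit therefore belongs to a falsely significant pair with probability at most $1/\ln N$. The threshold for $\hat\rho_{ij}^2$ tends to $v_*$, and each $\hat\rho_{ij}$ is consistent uniformly in $\rho_{ij}$. Hence, for every $\eta>0$, a pair with $\rho_{ij}^2\ge v_*+\eta$ is kept with probability tending to one, uniformly. By Markov's inequality, the correlated pairs that are not kept satisfy
$$2\sum_{\text{not kept}}\rho_{ij}^2\le N\big(v_*+o_p(1)\big).$$

Let $P_0$ be the block diagonal matrix formed from the inverses of the population covariance matrices of the selected blocks. A falsely kept pair contributes a diagonal block. The eigenvalues of $P_0^\circ$ are thus $1\pm\rho_{ij}$ for each correlated pair that is not kept, and one otherwise. So
$$\operatorname{tr}P_0^\circ=N,\qquad\|P_0^\circ\|\le2,\qquad N\le\|P_0^\circ\|_F^2\le N\big(1+v_*+o_p(1)\big).$$
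The estimated weight is $\hat P=P_0^{1/2}(I_N+\Xi)P_0^{1/2}$, with $\Xi$ block diagonal. The moments of inverse Wishart matrices of dimension one and two give $E\|\Xi\|_F^2=O(N/k)$. Hence $\|\hat P^\circ-P_0^\circ\|_F\le2\|\Xi\|_F=o_p(\sqrt N)$.

It follows that $e(\hat P,\Sigma)\ge(1+v_*)^{-1/2}-o_p(1)$ and $\|\hat P^\circ\|/\|\hat P^\circ\|_F\to_p0$, uniformly over $\mathcal S^{(1)}$. Lemma 1(ii) completes the proof. ■

## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. Annals of Statistics, 1, 135-141.

arXiv:2612.45183. When does covariance adjustment cost power in high-dimensional two-sample mean tests? Preprint.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. Statistica Sinica, 6, 311-329.

Bailey, N., Pesaran, M. H. and Smith, L. V. (2014). A multiple testing approach to the regularisation of large sample correlation matrices. Working paper, version of March 15.

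Barillas, F. and Shanken, J. (2018). Comparing asset pricing models. Journal of Finance, 73, 715-754.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. Annals of Statistics, 36, 2577-2604.

Borell, C. (1985). Geometric bounds on the Ornstein-Uhlenbeck velocity process. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 70, 1-13.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. Annals of Statistics, 40, 2389-2420.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). Normal Approximation by Stein's Method. Springer.

Chen, S. X., Li, J. and Zhong, P.-S. (2019). Two-sample and ANOVA tests for high dimensional means. Annals of Statistics, 47, 1443-1474.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics, 38, 808-835.

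Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. Journal of Econometrics, 133, 443-477.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. Econometrica, 83, 1497-1541.

Feng, L., Lan, W., Liu, B. and Ma, Y. (2022). High-dimensional test for alpha in linear factor pricing models with sparse alternatives. Journal of Econometrics, 229, 152-175.

Friedgut, E. and Kalai, G. (1996). Every monotone graph property has a sharp threshold. Proceedings of the American Mathematical Society, 124, 2993-3002.

Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. Econometrica, 57, 1121-1152.

Gurvits, L. (2004). Classical complexity and quantum entanglement. Journal of Computer and System Sciences, 69, 448-484.

Le Cam, L. (1986). Asymptotic Methods in Statistical Decision Theory. Springer.

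Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. Annals of Statistics, 48, 1815-1847.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. Journal of the American Statistical Association, 87, 1025-1039.

Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. Journal of Financial Econometrics, 22, 407-460.

Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. Journal of Multivariate Analysis, 99, 386-402.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. Transactions of the American Mathematical Society, 54, 426-482.

Weyl, H. (1939). The Classical Groups. Princeton University Press.

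Zhao, P., Ma, H. and Feng, L. (2026). High dimensional alpha test for linear factor pricing model with $L_q$-norm. arXiv:2603.29764.
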